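\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\bl}{\boldsymbol l}

\begin{document}

\title[Minimization with an unknown manifold of minimizers]{Optimal minimization of a regression function whose minimizers form an unknown manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression function of $d$ variables which is a strongly convex function of $r$ of them is minimized on an affine subspace of codimension $r$, and it can be minimized from a passive design at $r$-dimensional rates. We determine what remains of this gain when the minimizers form an unknown curved manifold of codimension $r<d$. For $\beta$-Hölder functions with $\beta>2$, the minimax squared distance to the manifold is of order
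\[
n^{-\frac{2(\beta-1)}{2\beta+d}}(\log n)^{-\frac{\min(2\beta-2,\,d+2)}{2\beta+d}},
\]
up to a power of $\log\log n$ if $d=2\beta-4$. Thus finding one minimizer among many is strictly easier than finding an isolated one, but only by a logarithmic factor, whose exponent has an elbow. The minimum behaves differently. For a known design density, its minimax exponent is the smallest of $\frac{\beta}{2\beta+r}$, $\frac{4(\beta-1)}{4\beta+d+r}$ and $\frac{\beta(\beta-1)}{2\beta+d}$, and the $r$-dimensional rate is attained if and only if $d-r\le 2(\beta-2)(2\beta+r)/\beta$.
\end{abstract}

\keywords{passive design, non-isolated minimizers, Polyak--{\L}ojasiewicz condition, minimax rates}
\maketitle

\section{Introduction}

Suppose that we observe independent pairs $(x_i,y_i)$ from the regression model
\begin{equation}\label{model}
y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $f$ is an unknown $\beta$-Hölder function of $d$ variables and the $\xi_i$ are centered errors. We wish to estimate the minimum $f^*$ of $f$ and to find a point where it is attained.

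When the $x_i$ can be chosen sequentially, the problem goes back to Kiefer and Wolfowitz \cite{KW}, and the optimal exponents for strongly convex functions do not involve $d$ \cite{PT}. Here the design is passive, that is, the $x_i$ are drawn from a density $p$. For strongly convex $f$, Tsybakov \cite{T90} showed that the minimax squared error for the minimizer is then of order
\begin{equation}\label{old}
n^{-2(\beta-1)/(2\beta+d)}.
\end{equation}
Akhavan, Gogolashvili and Tsybakov \cite{AGT} reached this rate up to a logarithm without knowing $p$. They also proved that the minimax rate for $f^*$ is $n^{-\beta/(2\beta+d)}$ when $\beta>2$, and that it becomes $(\log n/n)^{\beta/(2\beta+d)}$ without convexity.

Adam, Giulini and Lévy-Leduc \cite{AGL} considered functions $f(x)=g(Wx)$, where $W$ extracts $r$ unknown coordinates and $g$ is strongly convex. By selecting these coordinates first, they replaced $d$ by $r$ in both rates, up to logarithms. Such a function has two special features. It is constant along $\ker W$. Moreover, its set of minimizers $M$ has dimension $d-r$, and the loss used in \cite{AGL} only asks for a point close to \emph{some} element of $M$.

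How much of the gain is due to the second feature alone? To find out, we allow $f$ to depend on all the variables and assume only that $M$ is a nondegenerate manifold of minimizers of codimension $r$, possibly curved. This situation is standard in optimization. For $C^2$ functions it is locally equivalent to the Polyak--{\L}ojasiewicz inequality and to the error bound $\|\nabla f\|\ge\alpha\dist(\cdot,M)$; see \cite{KNS,RB}. To our knowledge, its minimax rates under passive design have not been studied.

The answers for the two targets are different. For the minimizers, the dimension $d$ comes back, but the freedom to choose the point improves \eqref{old} by a power of $\log n$. The estimator which achieves this looks for a place on $M$ where its own bias can be predicted. For the minimum, the $r$-dimensional rate survives up to an explicit value of $d-r$, beyond which two other regimes can appear.

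The closest result on the minimum is due to Chen and Gao \cite{CG}. They obtained the rate $n^{-\beta/(2\beta+r)}$ for integrals over a known submanifold of codimension $r$, and for related nonlinear functionals when the smoothness is large enough. Work on ridges, such as \cite{GPVW}, estimates a whole manifold rather than one of its points. Our proofs also borrow several known ideas. The treatment of polynomial terms follows the theory of smooth functionals \cite{BR,BM,KP}, and in particular the truncation of products of resolution levels in \cite{RLTV}. The third regime resembles what happens for nonsmooth functionals \cite{LNS}. That a random exponential tilt has a small variance is familiar in statistical mechanics and underlies stochastic localization \cite{E}. The comparison of weak observations with erasures comes from information percolation \cite{PW}.

Section \ref{s:method} defines the estimators and lists the assumptions. The results are stated in Section \ref{s:results} and proved in Section \ref{s:proofs}, with the help of the lemmas collected in Section \ref{s:lemmas}.

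\section{Description of the method}\label{s:method}

Let $Q=[-1,1]^d$, $\Theta=[-1/2,1/2]^d$, $1\le r<d$ and $\beta>2$. Let $\ell$ be the largest integer strictly smaller than $\beta$. We denote by $\mathcal H_\beta(L)$ the set of functions on $Q$ whose partial derivatives of order at most $\ell$ are bounded by $L$, those of order $\ell$ being $(\beta-\ell)$-Hölder with constant $L$. Put
\[
m=d-r,\quad D=2\beta+d,\quad h=\Big(\frac{\log n}{n}\Big)^{1/D},\quad h'=(n\log n)^{-1/D},\quad \Delta=h^{\beta-1},\quad t_l=2^{-l}h.
\]
Throughout, $n$ is large. The letters $c,C$ denote positive constants which may change from line to line and depend only on $d$ and on the parameters of the assumptions below.

The sample is cut into a fixed number of blocks, numbered from $0$. This only affects constants, so we let each block contain $n$ observations. In a given block, fit a polynomial of degree $\ell$ by least squares to the observations in the ball $B(x,t)$. Its derivative of order $j$ at $x$ is linear in the responses, and we write $W_i(j,t,x)$ for the weights. Whenever a construction below is undefined, the estimator is set to $0$.

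\subsection{Estimation of the transverse directions}

Compute the local polynomial estimator of $f$ from block $0$ with bandwidth $h$. Let $\tilde f$ be an element of $\mathcal H_\beta(L)$ closest to it in maximum norm on a grid of mesh $1/n$. Set $\delta=f-\tilde f$. In the other blocks we use the residuals $\tilde y_i=y_i-\tilde f(x_i)=\delta(x_i)+\xi_i$.

Let $x_0$ minimize $\|\nabla\tilde f\|$ on $\Theta$, and let $Z$ be spanned by the eigenvectors of $\nabla^2\tilde f(x_0)$ whose eigenvalues exceed $\alpha/2$. We use orthonormal coordinates $(z,w)\in Z\times Z^\perp$ with origin $x_0$. Let $\rho$ be the constant of Lemma \ref{l:chart}, which also shows that $\dim Z=r$ with high probability. For $\|w\|\le\rho$, let $\tilde\varphi(w)$ minimize $\tilde f(\cdot,w)$ over $\|z\|\le\rho$. The points $v(w)=(\tilde\varphi(w),w)$ form a first estimate of a piece of $M$.

\subsection{Estimation of a minimizer}

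Take $N\asymp h^{-m}$ points $w_k$ in the ball of radius $\rho$, at mutual distances at least $3h$, and put $v_k=v(w_k)$. Let $\bar l\asymp\log\log n$ be the first level with $t_{\bar l}\le h'$. Let $W_{k,l,i}\in\R^r$ be the weights of block $1$ for estimating the $z$-gradient at $v_k$ with bandwidth $t_l$. For $1\le l\le\bar l$ and a small constant $c_0$, define
\[
R(t)=\frac{t^{\beta-2-d/2}}{\sqrt{n\log n}},\qquad
q_l=\frac{c_0R(t_l)^{1/3}}{\big(\sum_{l'=1}^{\bar l}R(t_{l'})^{2/3}\big)^{1/2}},\qquad
\Lambda_l=q_l\sqrt{nt_l^{d+2}\log n}.
\]
Draw independent vectors $\lambda_l$, uniform on $[-\Lambda_l,\Lambda_l]^r$, and compute from block $1$
\[
a_{k,i}=\sum_{l=1}^{\bar l}\lambda_l^\top(W_{k,l,i}-W_{k,l-1,i}),\qquad
\Omega_k=\prod_{i=1}^n(1+a_{k,i}\tilde y_i).
\]
Let $\hat\pi$ be the probability vector proportional to $(\Omega_k)$ if all the $\Omega_k$ are positive, and the uniform one otherwise. Draw an index $\hat k$ from $\hat\pi$.

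Let $G_{k,l}$ be the local polynomial estimator of $\nabla_z\delta(v_k)$ from block $2$ with bandwidth $t_l$. We shall see that the bias of $G_{k,0}$ varies little when $k$ is drawn from $\hat\pi$, although $\hat\pi$ is spread over polynomially many sites. This bias can therefore be estimated by averaging, and then removed. We set
\begin{equation}\label{xhat}
\hat g=G_{\hat k,0}+\sum_k\hat\pi_k(G_{k,\bar l}-G_{k,0}),\qquad
\hat x=\operatorname{Proj}_Q\Big(\tilde\varphi(w_{\hat k})-[\nabla^2_{zz}\tilde f(v_{\hat k})]^{-1}\hat g,\;w_{\hat k}\Big).
\end{equation}

\subsection{Estimation of the minimum}

For $j\in\mathbb N^r$ with $|j|\le\ell$, let $\delta_j(w)=\partial_z^j\delta(v(w))$. Let $\mathcal J_1=\{(0)\}$. For $k\ge2$, let $\mathcal J_k$ be the set of $\bj=(j_1,\dots,j_k)$ such that
\begin{equation}\label{tree}
1\le|j_i|\le\ell\ \text{ for all }i,\qquad\sum_{i=1}^k(2-|j_i|)\ge2.
\end{equation}
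Lemma \ref{l:exp} provides a fixed integer $\kappa$ and bounded functions $c_{\bj}$, computed from $\tilde f$, such that
\begin{equation}\label{exp}
f^*=\tilde f(v(w))+\sum_{k\le\kappa}\sum_{\bj\in\mathcal J_k}c_{\bj}(w)\prod_{i=1}^k\delta_{j_i}(w)+O(\Delta^\beta),\qquad\|w\|\le\rho.
\end{equation}
We average this identity over $w$ and estimate the $i$th factor of each product from block $i$.

Let $\mathsf K$ be a smooth kernel supported in the unit ball of $\R^d$, with integral $1$ and vanishing moments of orders $1$ to $\ell$, and let $\mathsf K_t=t^{-d}\mathsf K(\cdot/t)$. If $p$ is known, compute from block $i$
\[
\hat\delta^{(i)}_{j,l}(w)=\frac1n\sum_{u=1}^n\frac{\tilde y_u}{p(x_u)}(\partial_z^j\mathsf K_{t_l})(v(w)-x_u),\qquad
\hat e^{(i)}_{j,l}=\hat\delta^{(i)}_{j,l}-\hat\delta^{(i)}_{j,l-1}\qquad(l\ge0),
\]
with $\hat\delta^{(i)}_{j,-1}=0$. For a tuple of levels $\bl=(l_1,\dots,l_k)$ and $\emptyset\ne S\subset\{1,\dots,k\}$, put
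\[
V_S(\bl)=\Big(\min_{i\in S}t_{l_i}\Big)^m\prod_{i\in S}\frac1{nt_{l_i}^D},\qquad V(\bl)=\max_SV_S(\bl).
\]
The number $V(\bl)$ plays the role of a squared noise-to-signal ratio. Our estimator $\widehat{f^*}$ is the average over $\|w\|\le\rho$ of
\begin{equation}\label{fhat}
\tilde f(v(w))+\sum_{k\le\kappa}\sum_{\bj\in\mathcal J_k}c_{\bj}(w)\sum_{\bl:\,V(\bl)\le1}\ \prod_{i=1}^k\hat e^{(i)}_{j_i,l_i}(w),
\end{equation}
this average being truncated to $[-L,L]$. If $p$ is unknown, we take for $\hat\delta^{(i)}_{j,l}$ the local polynomial estimator, and keep only the levels with $t_l\ge t_*=(C_0\log n/n)^{1/d}$, where $C_0$ is given by Lemma \ref{l:lp}.

The analysis relies on the following assumptions.

\begin{itemize}
\item[\bf(A1)] \textbf{Smoothness.} $f\in\mathcal H_\beta(L)$.
\item[\bf(A2)] \textbf{Minimizers.} The set $M=\arg\min_Qf$ meets $\Theta$, and $\|\nabla f(x)\|\ge\alpha\dist(x,M)$ on $Q$, where $\alpha>0$. The Hessian of $f$ has rank $r$ at each point of $M$ interior to $Q$.
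\item[\bf(A3)] \textbf{Noise.} The pairs $(x_i,\xi_i)$ are i.i.d., and $\E[e^{u\xi_i}\mid x_i]\le e^{\sigma^2u^2/2}$ for all real $u$, where $\sigma>0$.
\item[\bf(A4)] \textbf{Design.} The $x_i$ have a density $p$ on $Q$, with $0<p_{\min}\le p\le p_{\max}$.
\end{itemize}

We take $L\ge3\alpha r$, so that the class is not degenerate. If $g$ is $\alpha$-strongly convex on $WQ$ with a critical point in $W\Theta$, then $g(Wx)$ satisfies (A2), and $\dist(\hat x,M)^2$ is the loss used in \cite{AGL}.

\section{Theoretical results}\label{s:results}

In both theorems, $p$ is any density satisfying (A4). The suprema are over all functions and noise laws satisfying (A1)--(A3). The infima are over all estimators, which may depend on $p$.

\begin{theorem}\label{t:x}\textbf{Finding a minimizer.} Let
\[
\psi_n=\max\{R(h),R(h')\}=n^{-\frac{2(\beta-1)}{2\beta+d}}(\log n)^{-\frac{\min(2\beta-2,\,d+2)}{2\beta+d}}.
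\]
If $d\ne2\beta-4$, the estimator \eqref{xhat} satisfies
\[
c\,\psi_n\le\inf_{\check x}\sup\E\dist(\check x,M)^2\le\sup\E\dist(\hat x,M)^2\le C\psi_n.
\]
If $d=2\beta-4$, the same holds with the last term multiplied by $(\log\log n)^{3/2}$. The lower bound already holds for $\mathcal N(0,\sigma^2)$ errors independent of the design.
\end{theorem}

The estimator $\hat x$ requires neither $r$ nor $p$. Its rate is the same for all $r<d$, and it is strictly faster than the minimax rate \eqref{old} for an isolated minimizer. When $d>2\beta-4$, it is \eqref{old} with $n\log n$ in place of $n$.

\begin{theorem}\label{t:f}\textbf{Estimating the minimum.} Let $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$, where
\[
\gamma_1=\frac{\beta}{2\beta+r},\qquad\gamma_2=\frac{4(\beta-1)}{4\beta+d+r},\qquad\gamma_3=\frac{\beta(\beta-1)}{2\beta+d}.
\]
If $p$ is known and $\gamma<\gamma_3$, then
\[
c\,n^{-\gamma}\le\inf_T\sup\E|T-f^*|\le\sup\E|\widehat{f^*}-f^*|\le Cn^{-\gamma}.
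\]
If $\gamma=\gamma_3$, the same holds with $c$ and $C$ replaced by $(\log n)^{-C}$ and $(\log n)^C$. If $p$ is unknown, the upper bounds hold with the additional term $C(\log n/n)^{\beta/d}$.

The lower bounds with exponents $\gamma_1$ and $\gamma_3$ already hold for $\mathcal N(0,\sigma^2)$ errors independent of the design. So does the one with exponent $\gamma_2$ if $d-r\le4\beta$.
\end{theorem}

\begin{remark}
We have $\gamma=\gamma_1$ if and only if $\beta m\le2(\beta-2)(2\beta+r)$, and $\gamma=\gamma_3$ if and only if $(4-\beta)m\ge2(\beta-2)(2\beta+r)$. Take for instance $\beta=3$ and $r=1$. The exponent is $3/7$ for $d\le5$, then $8/(13+d)$ for $6\le d\le14$, and $6/(6+d)$ for $d\ge15$. In this example, the rate $n^{-3/7}$ is attainable exactly when $d\le5$, and this remains true with Gaussian errors and an unknown density, as in \cite{AGL}.
\end{remark}

\begin{remark}
We do not determine the power of $\log\log n$ in Theorem \ref{t:x} when $d=2\beta-4$, nor the power of $\log n$ in Theorem \ref{t:f} when $\gamma=\gamma_3$. For the minimum, an unknown density costs nothing when $\gamma<\beta/d$, and the other case is left open. So is the rate under independent Gaussian errors in the middle regime when $d-r>4\beta$.
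\end{remark}

\section{Proofs}\label{s:proofs}

For the upper bounds we condition on block $0$ and assume that the conclusions of Lemmas \ref{l:lp}--\ref{l:exp} hold. The losses are bounded, so the exceptional event contributes $O(1/n)$.

For the lower bounds, $(z,w)\in\R^r\times\R^m$ denote the canonical coordinates. Fix a smooth function $\omega:\R^r\to[0,1]$, supported in the unit ball and equal to $1$ for $\|z\|\le1/2$. Fix also $\zeta\in C_c^\infty((-1,1)^m)$ with $\sum_{k\in\Z^m}\zeta(\cdot-k)^2=1$. Given a bandwidth $t$, let $\zeta_k(w)=\zeta(w/t-k)$. Only $O(t^{-m})$ of these functions matter on $Q$, and at most $2^m$ are nonzero at any point. Our test functions have the form
\begin{equation}\label{test}
f(z,w)=\alpha\|z\|^2+\omega(z/t)\big\{\alpha\phi(w)^2-2\alpha z_1\phi(w)+b(z,w)\big\}.
\end{equation}
Lemma \ref{l:test} shows that those we use as hypotheses satisfy (A1) and (A2). The errors are $\mathcal N(0,\sigma^2)$ unless stated otherwise.

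\subsection{Proof of the upper bound in Theorem \ref{t:x}}

We also condition on the designs of blocks $1$ and $2$. Put
\[
g_{k,l}=\sum_iW_{k,l,i}\,\delta(x_i),\qquad\theta_{k,l}=g_{k,l}-g_{k,l-1},\qquad\vartheta_k=\sum_{l=1}^{\bar l}\theta_{k,l}.
\]
By Lemma \ref{l:lp}, both $\|g_{k,l}-\nabla_z\delta(v_k)\|$ and $\|\theta_{k,l}\|$ are at most $Ct_l^{\beta-1}$. Note that $\Delta^2$ and $(nh'^{\,d+2})^{-1}$ exceed $\psi_n$ only by powers of $\log n$. They are therefore negligible once multiplied by $n^{-c}$.

\emph{Step 1: an ideal tilt.} Let $\pi$ be the probability vector with $\pi_k\propto\exp(\sum_l\lambda_l^\top\theta_{k,l})$. For each coordinate $u\le r$,
\[
\operatorname{Cov}_\pi\big(\theta^{(u)}_{\cdot,l},\theta^{(u)}_{\cdot,l'}\big)=\frac{\partial}{\partial\lambda_l^{(u)}}\sum_k\pi_k\theta^{(u)}_{k,l'}.
\]
The average of the right-hand side over $\lambda_l^{(u)}\in[-\Lambda_l,\Lambda_l]$ is at most $Ct_{l'}^{\beta-1}/\Lambda_l$. We use this bound for $l\le l'$ and sum. With $\bar\vartheta=\sum_k\pi_k\vartheta_k$, this gives
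\begin{equation}\label{tilt}
\E\sum_k\pi_k\|\vartheta_k-\bar\vartheta\|^2\le C\sum_l\frac{t_l^{\beta-1}}{\Lambda_l}=C\sum_l\frac{R(t_l)}{q_l}=\frac{C}{c_0}\Psi,\qquad
\Psi=\Big(\sum_lR(t_l)^{2/3}\Big)^{3/2}.
\end{equation}
If $d\ne2\beta-4$, the $R(t_l)$ form a nonconstant geometric sequence, and $\Psi\asymp\psi_n$. Otherwise $\Psi=\bar l^{3/2}\psi_n$. It remains to bound the risk by $C\Psi$.

\emph{Step 2: the observed tilt.} In this step the $\lambda_l$ are fixed. By Lemma \ref{l:lp},
\[
|a_{k,i}|\le C\sum_lq_l\Big(\frac{\log n}{nt_l^d}\Big)^{1/2}\mathbf 1\{\|x_i-v_k\|\le2t_l\}.
\]
Hence $|a_{k,i}|\le n^{-c}$. Since $\sum_lq_l^2=c_0^2$, we also get
\[
\sum_ia_{k,i}^2\le C\log n\sum_{l,l'}q_lq_{l'}2^{-d|l-l'|/2}\le Cc_0^2\log n.
\]
The factors of $\Omega_k$ are independent and $|\delta|\le Ch^\beta$. It follows that, uniformly in $k$,
\[
\E\Omega_k=(1+o(1))\exp\Big(\sum_l\lambda_l^\top\theta_{k,l}\Big),\qquad
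\E\Omega_k^2\le(\E\Omega_k)^2\exp\Big(2\sigma^2\sum_ia_{k,i}^2\Big).
\]
Moreover, $|\sum_l\lambda_l^\top\theta_{k,l}|\le C\sum_lq_l(nt_l^D\log n)^{1/2}\le Cc_0\log n$. As $m\ge1$, we have $\log N\asymp\log n$. We can thus choose $c_0$ so that $\max_k\pi_k\le N^{-3/4}$ and $\E\Omega_k^2\le N^{1/2}(\E\Omega_k)^2$. Then
\begin{equation}\label{second}
\sum_k\E\Omega_k^2\le2N^{-1/4}\Big(\sum_k\E\Omega_k\Big)^2.
\end{equation}

All the $\Omega_k$ are positive unless $\max_i|\xi_i|>\log n$, an event whose probability is smaller than any power of $1/n$. By the Cauchy--Schwarz inequality, $\E|\Omega_k|\le2\E\Omega_k$. The $\Omega_k$ depend on observations in disjoint balls, so they are independent. Let $\mathcal B$ be the event that some $\Omega_k\le0$ or that $\sum_k\Omega_k<\frac12\sum_k\E\Omega_k$. By \eqref{second} and Chebyshev's inequality,
\begin{equation}\label{pihat}
\mathbb P(\mathcal B)\le n^{-c},\qquad\E[\hat\pi_k\mathbf 1_{\mathcal B^c}]\le C\pi_k,\qquad\E\sum_k\hat\pi_k^2\le n^{-c}.
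\end{equation}
The variance of $\vartheta$ under $\hat\pi$ is at most its second moment about $\bar\vartheta$, and it is always at most $C\Delta^2$. Averaging over the $\lambda_l$ and using \eqref{tilt} and \eqref{pihat}, we obtain
\begin{equation}\label{var}
\E\Big\|\vartheta_{\hat k}-\sum_k\hat\pi_k\vartheta_k\Big\|^2\le C\Psi.
\end{equation}

\emph{Step 3: conclusion.} Let $b_k=\nabla_z\delta(v_k)-\E G_{k,0}$. By parts (i) and (iii) of Lemma \ref{l:lp}, $\|b_k-\vartheta_k\|\le Ch'^{\,\beta-1}$, and $h'^{\,2\beta-2}=R(h')$. Write $\varepsilon_k=G_{k,0}-\E G_{k,0}$. Then
\[
\hat g-\nabla_z\delta(v_{\hat k})=\varepsilon_{\hat k}-\Big(b_{\hat k}-\sum_k\hat\pi_kb_k\Big)+\sum_k\hat\pi_k(G_{k,\bar l}-G_{k,0}-b_k).
\]
Block $2$ is independent of $(\hat\pi,\hat k)$. Hence the first term has second moment at most $C/(nh^{d+2})=CR(h)$. The second has second moment at most $C\Psi$, by \eqref{var}. Given $\hat\pi$, the third has mean $O(h'^{\,\beta-1})$ and variance at most $C\sum_k\hat\pi_k^2/(nh'^{\,d+2})$, which is negligible by \eqref{pihat}. Thus $\E\|\hat g-\nabla_z\delta(v_{\hat k})\|^2\le C\Psi$.

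Let $\varphi$ be as in Lemma \ref{l:chart}. Since $\nabla_z\tilde f(v_k)=0$, we have $\nabla_z\delta(v_k)=H_k(\tilde\varphi(w_k)-\varphi(w_k))$, where $H_k$ is the average of $\nabla^2_{zz}f$ on a segment of length $O(\Delta)$ starting at $v_k$. As $\beta>2$, $\|H_k-\nabla^2_{zz}\tilde f(v_k)\|\le n^{-c}$. Finally $(\varphi(w_k),w_k)\in M$, so
\[
\dist(\hat x,M)\le C\|\hat g-\nabla_z\delta(v_{\hat k})\|+Cn^{-c}\Delta,
\]
and the upper bound follows.\qed

\subsection{Proof of the lower bound in Theorem \ref{t:x}}

We prove the lower bound $cR(t)$ for each $t\in\{h,h'\}$. The estimator may choose its location, so we need a prior whose posterior is diffuse at \emph{all} locations simultaneously.

Put $s=ct^{\beta-1}$ with $c$ small, $\nu=nt^d$, and $\Gamma=C_1t\sqrt{\nu\log n}$ with $C_1$ large. In \eqref{test}, take $b=0$ and $\phi=\sum_kT_k\zeta_k^2$, where the $T_k$ are independent with density proportional to $\exp(-2\Gamma T^2/s)$ on $[-s,s]$.

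Fix $k$. Let $f_T$ be the function obtained on replacing $T_k$ by $T\in[-s,s]$, and let $\mathcal L_k(T)$ be its log-likelihood. Then
\[
\sigma^2\mathcal L_k'=\sum_i(y_i-f_T(x_i))\,\partial_Tf_T(x_i),\qquad
\sigma^2\mathcal L_k''=\sum_i\big\{(y_i-f_T(x_i))\,\partial_T^2f_T(x_i)-(\partial_Tf_T(x_i))^2\big\}.
\]
Here $y_i-f_T(x_i)=\xi_i+O(t^\beta)$. The derivative $\partial_Tf_T$ is $O(t)$ and affine in $T$, while $\partial_T^2f_T$ is $O(1)$ and does not depend on $T$. With probability tending to $1$, each sum has at most $C\nu$ nonzero terms, for all $k$. Apply the Gaussian tail bound at $T=\pm s$ and a union bound over $k$. With probability tending to $1$, for all $k$ and $T$,
\[
|\mathcal L_k'|\le Ct\big(\sqrt{\nu\log n}+\nu t^\beta\big),\qquad|\mathcal L_k''|\le C\big(\sqrt{\nu\log n}+\nu t^2\big).
\]
Since $t\le h$, we have $\nu t^\beta\le\sqrt{\nu\log n}$. For $C_1$ large, the events
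\[
\mathcal G_k=\big\{\sup_T|\mathcal L_k'|\le\Gamma,\ \sup_T|\mathcal L_k''|\le\Gamma/s\big\}
\]
therefore hold simultaneously with probability tending to $1$.

The event $\mathcal G_k$ is determined by the data and $(T_{k'})_{k'\ne k}$. Consider the conditional density of $T_k$ given these variables. On $\mathcal G_k$, its logarithm is maximal at a point of $[-s/4,s/4]$ and has second derivative at least $-5\Gamma/s$. Within distance $\varrho=\min(s/2,\sqrt{s/\Gamma})$ of that point, the density is thus at least $e^{-5/2}$ times its maximum. Consequently it is bounded by $7/\varrho$. We have $s/\Gamma\asymp R(t)$, and $s^2\ge cR(t)$ because $t\ge h'$. Hence $\varrho^2\asymp R(t)$.

Let $\check x=(\check z,\check w)$ be any estimator, which we may assume to lie in $Q$. Choose $\check k$ with $\zeta_{\check k}^2(\check w)\ge2^{-m}$. This index depends only on the data. Conditioning as above on each event $\{\check k=k\}\cap\mathcal G_k$ and summing over $k$, we get
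\[
\mathbb P\big(|\check z_1-\phi(\check w)|\le c'\varrho\big)\le14\cdot2^mc'+o(1)\le1/2
\]
for $c'$ small. As $\phi$ is $1$-Lipschitz, $\dist(\check x,M)\ge|\check z_1-\phi(\check w)|/2$. The Bayes risk is therefore at least $cR(t)$.\qed

\subsection{Proof of the upper bound in Theorem \ref{t:f}}

Suppose first that $p$ is known, and let $e_{j,l}=\E\hat e^{(i)}_{j,l}$. The bias of $\hat\delta^{(i)}_{j,l}$ is $O(t_l^{\beta-|j|})$, and $|\delta_j|\le Ch^{\beta-|j|}$. Hence $\delta_j=\sum_le_{j,l}$, and
\begin{equation}\label{cov}
|e_{j,l}|\le Ct_l^{\beta-|j|},\qquad
\big|\operatorname{Cov}\big(\hat e^{(i)}_{j,l}(w),\hat e^{(i)}_{j,l}(w')\big)\big|\le Ct_l^{2(\beta-|j|)}\Big(\frac{\mathbf 1\{\|w-w'\|\le4t_l\}}{nt_l^D}+\frac1n\Big).
\end{equation}
For the second bound, note that the kernels have disjoint supports when $\|w-w'\|>4t_l$. The term $1/n$ comes from the product of the means.

Fix $\bj\in\mathcal J_k$, and put $A(\bl)=\prod_it_{l_i}^{\beta-|j_i|}$. Since the blocks are independent, $\prod_i\hat e^{(i)}_{j_i,l_i}$ is unbiased for $\prod_ie_{j_i,l_i}$. Its covariance at $(w,w')$ equals
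\[
\prod_i\big\{\operatorname{Cov}_i(w,w')+e_{j_i,l_i}(w)e_{j_i,l_i}(w')\big\}-\prod_ie_{j_i,l_i}(w)e_{j_i,l_i}(w'),
\]
where $\operatorname{Cov}_i$ is the covariance of the $i$th factor. Expand the product, apply \eqref{cov} and integrate over $(w,w')$. A term which contains the indicator for exactly the indices $i\in S\ne\emptyset$ contributes at most $CA^2V_S$. The other terms contribute at most $CA^2/n\le CA^2V$.

Thus a tuple retained in \eqref{fhat} contributes at most $CA\sqrt V$ to the expected error, and an omitted tuple at most $CA$. By \eqref{exp},
\[
\E|\widehat{f^*}-f^*|\le C\Delta^\beta+C\sum_{k\le\kappa}\sum_{\bj\in\mathcal J_k}\sum_{\bl}A(\bl)\min\big(1,\sqrt{V(\bl)}\big).
\]
As $\Delta^\beta=(\log n/n)^{\gamma_3}$, Lemma \ref{l:sum} gives the result.

If $p$ is unknown, we condition on the designs as well. By Lemma \ref{l:lp}, the bounds \eqref{cov} hold in each block for $t_l\ge t_*$, and the increments sum to $\delta_j$ up to a remainder $O(t_*^{\beta-|j|})$. By \eqref{tree}, at least $|j_i|$ of the factors other than the $i$th have order $1$. The remainder in the $i$th factor therefore costs at most $Ct_*^{\beta-|j_i|}\Delta^{|j_i|}\le C(t_*^\beta+\Delta^\beta)$.\qed

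\subsection{Proof of the lower bound in Theorem \ref{t:f}}

Suppose that $f^*$ is constant under each of two priors, and that the two laws of the sample are within $1/2$ in total variation. Then the minimax risk is at least a quarter of the difference between the two values of $f^*$. We construct three such pairs of priors. The difficulty is that $\min_zf(z,w)$ must not depend on $w$, so the minimum cannot be changed in one region at a time.

\emph{The exponent $\gamma_1$.} Take $t=n^{-1/(2\beta+r)}$, $\phi=0$ and $b\in\{0,ct^\beta\}$. The Kullback divergence is at most $Cc^2nt^{2\beta+r}=Cc^2$, and the minima differ by $cn^{-\gamma_1}$.

\emph{The exponent $\gamma_2$.} Take $t=n^{-2/(4\beta+d+r)}$ and $s=ct^{\beta-1}$. Let $I_1,\dots,I_{2^m}$ be the classes of $\Z^m$ modulo $2$. Within a class, the $\zeta_k$ have disjoint supports. With independent random signs $\varsigma_k$, define a prior $\Pi_i$ for $0\le i\le2^m$ by
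\[
\phi_i=s\sum_{k\in I_1\cup\dots\cup I_i}\varsigma_k\zeta_k,\qquad b_i=\alpha s^2\sum_{k\notin I_1\cup\dots\cup I_i}\zeta_k^2.
\]
Under $\Pi_0$ we have $f^*=\alpha s^2\asymp n^{-\gamma_2}$, and under $\Pi_{2^m}$ we have $f^*=0$. The other priors serve only in the triangle inequality and need not satisfy (A2).

Fix the signs in $I_1\cup\dots\cup I_{i-1}$. Passing from $\Pi_{i-1}$ to $\Pi_i$ then adds $\sum_{k\in I_i}\varsigma_ku_k$ to a fixed function $f$, where $u_k=2\alpha s\,\omega(z/t)\zeta_k(\phi_{i-1}-z_1)$. The $u_k$ are bounded by $Cct^\beta$ and have disjoint supports of volume $O(t^d)$. If $\varsigma'$ is an independent copy of $\varsigma$, the chi-square divergence of this step satisfies
\begin{equation}\label{chi}
1+\chi^2=\E\Big(1+\eta+\sum_k\varsigma_k\varsigma_k'\eta_k\Big)^n\le\exp\Big(n\eta+\frac{n^2}2\sum_k\eta_k^2\Big),
\end{equation}
where
\[
\eta_k=\int\sinh(u_k^2/\sigma^2)\,p\le Cc^2t^D,\qquad\eta=\sum_k\int\{\cosh(u_k^2/\sigma^2)-1\}\,p\le Cc^4t^{4\beta+r}.
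\]
By the choice of $t$, $n^2\sum_k\eta_k^2\le Cc^4$. If $m\le4\beta$, then also $n\eta\le Cc^4$. For small $c$, the $2^m$ total variation distances sum to less than $1/2$.

For arbitrary $m$, let instead $y-\alpha\|z\|^2$ take the values $\pm\sigma$, with conditional mean $f-\alpha\|z\|^2$. This noise satisfies (A3) by Hoeffding's lemma. Now \eqref{chi} holds with $\eta=0$ and $\eta_k=\int u_k^2\,p/\{\sigma^2-(f-\alpha\|z\|^2)^2\}\le Cc^2t^D$, and the conclusion is the same.

\emph{The exponent $\gamma_3$.} We hide a fine oscillation within the uncertainty about the position of $M$. Let $K=\lceil\log^3n\rceil$, let $t=(n\log^{A_0}n)^{-1/D}$ with $A_0$ a large constant, and let $\varepsilon=ct^{\beta-1}/K$. Let each $T_k$ be a sum of $K$ fair bits, all the bits being independent. For $\iota\in\{0,1\}$, take
\[
\phi=\varepsilon\sum_kT_k\zeta_k^2,\qquad b=(-1)^\iota c\,\varepsilon^\beta\cos\big(\pi(z_1-\phi(w))/\varepsilon\big).
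\]
Then $f^*=(-1)^\iota c\,\varepsilon^\beta$, and $\varepsilon^\beta\ge n^{-\gamma_3}(\log n)^{-C}$. We show that the total variation distance between the two laws of the sample tends to $0$.

Call a \emph{cell} a set $\{\|z\|\le t\}\times t(k+[0,1)^m)$ meeting $Q$, and call $k+\{0,1\}^m$ its corners. Observations outside the cells carry no information. We condition on the design and assume that each cell contains at most $Cnt^d$ points, which holds with probability tending to $1$.

In a cell, $f-\alpha\|z\|^2$ is a sum of $J\le CK^2$ terms. One is the \emph{fine} term $\omega(z/t)b$. Each of the others is a fixed function multiplied by one or two bits belonging to the corners. Every term is bounded by $Ct^\beta$, and ranges over at most $2(K+1)^{2^m}$ functions as $\iota$ and the bits vary. We give the statistician more information, by letting each term be observed separately at the design points, with independent $\mathcal N(0,\sigma^2/J)$ errors.

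Let $P_\theta$ be the possible laws of the observation of one term. Each is within $Ct^\beta\sqrt{Jnt^d}\le CK(\log n)^{-A_0/2}$ of pure noise in total variation. For $A_0$ large, these distances sum to at most $K^{-2}$, so the measure $\min_\theta P_\theta$ has mass at least $1-K^{-2}$. Thus
\[
P_\theta=(1-K^{-2})P+K^{-2}P'_\theta
\]
for probability measures $P$ and $P'_\theta$, where $P$ does not depend on $\theta$. The following experiment is therefore still more informative. Each term is independently revealed exactly with probability $K^{-2}$, and is otherwise not observed. When a term other than the fine one is revealed, its one or two bits are revealed too.

Call a cell \emph{open} if its fine term is revealed, and group the open cells into clusters connected through shared corners. With probability tending to $1$, the following two properties hold.
\begin{itemize}
\item Each $T_k$ has at least $K/2$ unrevealed bits. Indeed, the number of revealed terms in the cells around $k$ is binomial with bounded mean. It reaches $u=\lceil K/4\rceil$ with probability at most $C^u/u!$.
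\item Each cluster has at most $\log n$ cells. Indeed, there are at most $Ct^{-m}C^u$ connected sets of $u$ cells, and each is open with probability $K^{-2u}$.
\end{itemize}

Condition on such a pattern and on the revealed bits. Their law does not depend on $\iota$, and the $T_k$ remain independent. Let $\mathcal K$ be the set of corners of a cluster. These sets are disjoint, and $|\mathcal K|\le2^m\log n$. Since $\sum_k\zeta_k^2=1$,
\[
b=c\,\varepsilon^\beta\cos\Big(\frac{\pi z_1}{\varepsilon}-\pi\sum_k(T_k+\iota)\zeta_k^2\Big).
\]
Hence the fine terms of the cluster depend only on the class of $(T_k+\iota)_{k\in\mathcal K}$ in the group $\Z^{\mathcal K}/\Z(2,\dots,2)$.

The characters of this group are given by the vectors $\tau\in[-\pi,\pi]^{\mathcal K}$ with $\sum_k\tau_k\in\pi\Z$. The characteristic functions for $\iota=0$ and $\iota=1$ agree unless $\sum_k\tau_k$ is an odd multiple of $\pi$. In that case $\sum_k\tau_k^2\ge\pi^2/|\mathcal K|$, and their modulus is at most
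\[
\prod_k|\cos(\tau_k/2)|^{K/2}\le\exp\Big(-\frac K{16}\sum_k\tau_k^2\Big)\le e^{-K/(2|\mathcal K|)}.
\]
Each of the two laws has at most $(K+1)^{|\mathcal K|}$ atoms. By Fourier inversion, their total variation distance is at most $2(K+1)^{|\mathcal K|}e^{-K/(2|\mathcal K|)}\le e^{-c\log^2n}$. Summing over the $O(t^{-m})$ clusters completes the proof.\qed

\section{Technical lemmas}\label{s:lemmas}

The first lemma gathers standard facts on local polynomials; compare \cite{S}.

\begin{lemma}\label{l:lp}
If $C_0$ is large enough, the following holds with probability at least $1-C/n$.
\begin{itemize}
\item[(i)] In each block, for all $x\in Q$, $t\in[t_*,2h]$ and $|j|\le\ell$, the ball $B(x,t)$ contains at most $Cnt^d$ design points, and for all $u\in\mathcal H_\beta(2L)$,
\[
|W_i(j,t,x)|\le\frac C{nt^{d+|j|}},\qquad\Big|\sum_iW_i(j,t,x)u(x_i)-\partial^ju(x)\Big|\le Ct^{\beta-|j|}.
\]
\item[(ii)] $\|\partial^j\delta\|_\infty\le Ch^{\beta-|j|}$ for $|j|\le\ell$.
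\item[(iii)] For $|j|=1$ and all $k$, the values of $\sum_iW_i(j,h,v_k)\delta(x_i)$ in blocks $1$ and $2$ differ by at most $C\Delta h^\beta$.
\end{itemize}
These events depend only on block $0$ and on the designs of the other blocks.
\end{lemma}

\begin{proof}
Partition $Q$ into equal cubes of side about $ct_*$, with $c$ small. For $C_0$ large, Chernoff's bound shows that, with probability at least $1-1/n$, each cube contains between half and twice its expected number of design points. Let $U$ be the vector of monomials of degree at most $\ell$. Comparison with an integral shows that
\[
\hat B=\frac1{nt^d}\sum_{x_i\in B(x,t)}U\Big(\frac{x_i-x}t\Big)U\Big(\frac{x_i-x}t\Big)^{\!\top}
\]
then has its eigenvalues in $[c,C]$. This bounds the weights. They reproduce polynomials of degree $\ell$, so Taylor's formula completes the proof of (i).

By (i), (A3) and a union bound, the estimator from block $0$ is within $Ch^\beta$ of $f$ on the grid. So is $\tilde f$, and hence $\|\delta\|_\infty\le Ch^\beta$. Since $\delta\in\mathcal H_\beta(2L)$, the Landau--Kolmogorov inequalities give (ii).

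For (iii), subtract from $\delta$ its Taylor polynomial at $v_k$. The sum becomes $\partial^j\delta(v_k)$ plus $\Delta$ times a coordinate of $\hat B^{-1}\hat b$. The entries of $\hat B$ and $\hat b$ have the form $(nh^d)^{-1}\sum_iF(x_i)$, with $F$ bounded, supported in $B(v_k,h)$ and the same for both blocks. By Bernstein's inequality, with the required probability all these entries are within $C(\log n/(nh^d))^{1/2}=Ch^\beta$ of their expectations.
\end{proof}

\begin{lemma}\label{l:chart}
There is a constant $\rho\le1/16$ such that Lemma \ref{l:lp}(ii) implies the following. We have $\dim Z=r$. For $\|w\|\le\rho$, the functions $f(\cdot,w)$ and $\tilde f(\cdot,w)$ are $\alpha/2$-strongly convex on $\|z\|\le\rho$. Their minimizers $\varphi(w)$ and $\tilde\varphi(w)$ on this ball have norm at most $\rho/2$, and
\[
(\varphi(w),w)\in M,\qquad\|\varphi(w)-\tilde\varphi(w)\|\le C\Delta.
\]
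\end{lemma}

\begin{proof}
The gradient of $f$ vanishes on $M\cap\Theta$. Hence both gradients are $O(\Delta)$ at $x_0$, and by (A2) some $x^*\in M$ lies within $C\Delta$ of $x_0$.

Let $u$ be a unit eigenvector of $\nabla^2f(x^*)$ with eigenvalue $\nu>0$. Points $x'\in M$ near $x^*$ satisfy $0=u^\top\nabla f(x')=\nu u^\top(x'-x^*)+o(\|x'-x^*\|)$. Thus $\dist(x^*+\tau u,M)\ge\tau-o(\tau)$ as $\tau\downarrow0$, while $\|\nabla f(x^*+\tau u)\|=\nu\tau+o(\tau)$. By (A2), $\nu\ge\alpha$. It follows that $\nabla^2\tilde f(x_0)$ has $r$ eigenvalues above $\alpha-o(1)$, and that the others are $o(1)$.

Since $\beta>2$, the Hessians have a common modulus of continuity. We can therefore choose $\rho$ so that, on $B(x_0,4\rho)$, both functions satisfy $\nabla_{zz}^2\succeq(\alpha/2)I$ and $\|\nabla\nabla_w\|_{\rm op}\le\alpha/8$. Their $z$-gradients at $(0,w)$ then have norm at most $C\Delta+\alpha\rho/8$. By strong convexity, the minimizers have norm at most $\rho/4+C\Delta$ and are within $C\Delta$ of each other.

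Let $x=(\varphi(w),w)$, and let $x'$ be a nearest point of $M$. Then $x'\in B(x_0,4\rho)$ and $\nabla f(x')=0$. Hence
\[
\alpha\|x-x'\|\le\|\nabla f(x)\|=\|\nabla_wf(x)-\nabla_wf(x')\|\le\alpha\|x-x'\|/8,
\]
so $x=x'$.
\end{proof}

\begin{lemma}\label{l:exp}
Under Lemma \ref{l:lp}(ii), the expansion \eqref{exp} holds with $\kappa=\lceil\beta(\beta-1)/(\beta-\ell)\rceil$ and with functions $|c_{\bj}|\le C$ determined by $\tilde f$.
\end{lemma}

\begin{proof}
For $a=(a_j)_{|j|\le\ell}$, let $P_a(z)=\sum_ja_jz^j/j!$. Let $\mathcal A$ be the compact set of those $a$ with $\|a\|\le C$, $\nabla P_a(0)=0$ and $\nabla^2P_a(0)\succeq(\alpha/2)I$. For $a$ in a fixed neighborhood of $\mathcal A$, the polynomial $P_a$ has a unique minimizer in a small ball around $0$. By the implicit function theorem, its value $\Phi(a)$ there is a smooth function of $a$.

Let $a$ and $\tilde a\in\mathcal A$ consist of the $z$-derivatives of $f$ and $\tilde f$ at $v(w)$. Both $P_a$ and $f(\tilde\varphi(w)+\cdot,w)$ are minimized within $C\Delta$ of $0$, where they differ by $O(\Delta^\beta)$. Thus $f^*=\Phi(a)+O(\Delta^\beta)$. Expand $\Phi$ to order $\kappa$ at $\tilde a$, and put $c_{\bj}=\partial_{a_{j_1}}\cdots\partial_{a_{j_k}}\Phi(\tilde a)/k!$. Since $\|a-\tilde a\|\le Ch^{\beta-\ell}$, the remainder is $O(\Delta^\beta)$.

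It remains to see that $c_{\bj}=0$ for $\bj\notin\mathcal J_k$. The function $\Phi(a)-a_0$ does not depend on $a_0$, so we may assume that $\tilde a_0=0$ and that all $j_i\ne0$. For $\tau\ge1$, let $a^\tau=(\tau^{2-|j|}a_j)_j$. Then $P_{a^\tau}(z)=\tau^2P_a(z/\tau)$, and so $\Phi(a^\tau)=\tau^2\Phi(a)$ for $a$ near $\tilde a$. Differentiation gives
\[
\partial_{\bj}\Phi(\tilde a)=\tau^{\sum_i(2-|j_i|)-2}\,(\partial_{\bj}\Phi)(\tilde a^\tau).
\]
As $\tau\to\infty$, the point $\tilde a^\tau$ stays in $\mathcal A$. The left-hand side therefore vanishes unless \eqref{tree} holds.
\end{proof}

\begin{lemma}\label{l:sum}
Let $k\le\kappa$, $\bj\in\mathcal J_k$ and $A(\bl)=\prod_it_{l_i}^{\beta-|j_i|}$. The sum $\sum_{\bl}A\min(1,\sqrt V)$ is at most $Cn^{-\gamma}$ if $\gamma<\gamma_3$, and at most $(\log n)^Cn^{-\gamma}$ otherwise.
\end{lemma}

\begin{proof}
It suffices to treat each $V_S$ in place of $V$. Let $\tau=n^{-1/(2\beta+r)}$. For $k=1$, the sum is geometric on each side of $t_l=\tau$, and it is $O(\tau^\beta)=O(n^{-\gamma_1})$.

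For $k=2$, \eqref{tree} forces $|j_1|=|j_2|=1$. If $|S|=1$, the same argument gives the bound $C\Delta\tau^{\beta-1}\le C(\Delta^\beta+\tau^\beta)$. If $|S|=2$, let $P$ be the product of the two bandwidths and $U\ge1$ their ratio. The summand is
\[
P^{\beta-1}\min\big(1,\,n^{-1}U^{-m/4}P^{-(4\beta+d+r)/4}\big).
\]
Its sum over dyadic $P$ is at most $C(nU^{m/4})^{-\gamma_2}$. Summing over dyadic $U$ gives $Cn^{-\gamma_2}$.

Let now $k\ge3$, and put $\beta_i=\beta-|j_i|>0$ and $\mu=m/D<1$. The tuples containing a bandwidth below $n^{-C}$ contribute $O(1/n)$ if $C$ is large, and only $(\log n)^C$ tuples remain. It is thus enough to bound each summand by $(\log n)^Cn^{-\gamma'}$ for a fixed $\gamma'\ge\gamma$, with $\gamma'>\gamma$ when $\gamma<\gamma_3$.

At a logarithmic cost, we may assume that the bandwidths are $n^{-(1+u_i)/D}$ with real $u_i\ge0$. If $V_S<1$, decrease the smallest bandwidth in $S$ until $V_S=1$. This increases $A^2V_S$, because $2\beta_i<D-m$. So it suffices to bound $A=n^{-E/D}$, where $E=\sum_i\beta_i(1+u_i)$, under the condition $V_S\ge1$. With $S_x=\{i\in S:u_i>x\}$, this condition reads
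\[
\mu\le\sum_{i\in S}u_i-\mu\max_{i\in S}u_i=\int_0^{\max_Su_i}(|S_x|-\mu)\,dx.
\]
Write $\beta(T)=\sum_{i\in T}\beta_i$. Since $\sum_{i\in S}\beta_iu_i=\int_0^\infty\beta(S_x)\,dx$, some nonempty $T\subset S$, of cardinality $s$, satisfies $\sum_i\beta_iu_i\ge\mu\beta(T)/(s-\mu)$. Therefore
\begin{equation}\label{E}
E\ge\beta(T^c)+\frac s{s-\mu}\,\beta(T).
\end{equation}
Let $q$ be the number of indices $i\notin T$ with $|j_i|=1$, and let $G_s=2+s(\beta-2)\ge\beta$. Then $\beta(T^c)\ge q(\beta-1)$, and \eqref{tree} gives $\beta(T)\ge(G_s-q)_+$. With $\theta=\min(q/G_s,1)$, we obtain
\[
E\ge\theta D\gamma_3+(1-\theta)E_s,\qquad E_s=\frac{sG_s}{s-\mu}.
\]
Note that $E_1=D\gamma_1$ and $E_2=D\gamma_2$.

Let $\mu_0=2(\beta-2)/\beta$, so that $\gamma<\gamma_3$ exactly when $\mu<\mu_0$. Fix $s\ge3$ and regard $\mu$ as a variable. Then $E_s$ is increasing and $E_s/E_2$ is strictly decreasing. If $\beta\le4$, then at $\mu=\mu_0$ we have $E_2=\beta(\beta-1)$, and the inequality $E_s\ge E_2$ reduces to $(s-2)(s+1-\beta)\ge0$. If $\beta>4$, then at $\mu=1$ it reduces to $(\beta-2)(s-2)\ge2$. Both are true. Hence $E_s>E_2$ when $\mu<\mu_0$, and $E_s\ge\beta(\beta-1)=D\gamma_3$ when $\mu\ge\mu_0$.

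In all cases $E\ge D\gamma$. Suppose that $\gamma<\gamma_3$. Our lower bound for $E$ then strictly exceeds $D\gamma$ if $q\ge1$ or $s\ge3$. If $q=0$ and $s\le2$, then $T^c\ne\emptyset$, and \eqref{E} gives $E\ge E_s+\beta-\ell$. There are finitely many cases, so a suitable $\gamma'$ exists.
\end{proof}

\begin{lemma}\label{l:test}
In \eqref{test}, let $t\le1$, and let $\phi$ be a combination of the $\zeta_k$, or of the $\zeta_k^2$, with coefficients bounded by $ct^{\beta-1}$. Suppose that either $b\equiv b_0$ with $|b_0|\le ct^\beta$, or $b=b_0\cos(\pi(z_1-\phi)/\varepsilon)$ with $\varepsilon\le t$ and $|b_0|\le c\,\varepsilon^\beta$. If $c$ is small enough, then $f$ satisfies (A1) and (A2), $\phi$ is $1$-Lipschitz, and
\[
M=\{(z,w)\in Q:z=(\phi(w),0,\dots,0)\},\qquad f^*=b_0.
\]
\end{lemma}

\begin{proof}
For $i\le\ell+1$, the derivatives of order $i$ of $\phi$ are $O(ct^{\beta-1-i})$. For $i\ge1$, those of $(z_1-\phi)/\varepsilon$ are thus $O(\varepsilon^{-i})$. Hence $f-\alpha\|z\|^2$ is a sum of terms whose derivatives of order $i$ are $O(ct^{\beta-i})$ or $O(c\,\varepsilon^{\beta-i})$. Its Hölder norm is $O(c)$. This gives (A1), as well as $\nabla^2_{zz}f\succeq\alpha I$.

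We have $|\phi|<t/2$, so $\omega(z/t)=1$ near $z=(\phi(w),0,\dots,0)$. This point is therefore critical for $f(\cdot,w)$, with value $b_0$. Strong convexity in $z$ identifies $M$ and $f^*$, and gives $\|\nabla f\|\ge\alpha\dist(\cdot,M)$. On $M$, the Hessian vanishes in the $m$ tangent directions and has an invertible $zz$ block, so its rank is $r$.
\end{proof}

\end{document}
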